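# Orthogonal Impulse Response Analysis with Omitted Variables under Time-Varying Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the orthogonal impulse response functions (OIRF) of a stable VAR($p$) with constant coefficients and time-varying error covariance, when only $d$ of its $d+h$ variables are observed. The $h\ge1$ omitted variables are ordered last. We show that the variation of the covariance can restore the responses of the complete system from second moments alone. Suppose that the covariance path spans the space of symmetric matrices and that $h\le 2(d-1)(p-1)-2$. Then, for almost all coefficients, the responses of the observed variables to their own orthogonalized shocks are identified at every date, among all stable VARs of dimension at most $d+h$ and of any finite order. The bound has the right order: if $h\ge 2d(p-1)$, identification fails for almost all coefficients, whatever the path and even when the coefficients are known. Under the first set of conditions, with $h$ and $p$ known, a piecewise Lipschitz covariance and eight finite moments, we give a $\sqrt T$-asymptotically normal estimator of the averaged OIRF.

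**Keywords:** Identification; Impulse response analysis; Omitted variables; Time-varying covariance; VAR models.

## 1 Introduction

In applied time series work, a vector autoregressive (VAR) model seldom contains all the relevant variables. Leaving one out changes the innovations, and can create or hide dynamic effects (see Lütkepohl (1982), Hansen and Sargent (1991), or Braun and Mittnik (1993)). The usual remedies bring in more data, in the form of factors (Bernanke, Boivin and Eliasz (2005)) or external instruments (Stock and Watson (2018)). Patilea and Raïssi (2020) developed the analysis of orthogonal impulse response functions (OIRF) for VARs with constant coefficients and an unrestricted time-varying covariance. They name missing variables among the problems left open in that framework.

Other approaches use the distribution of the shocks. Geiger et al. (2015) identify the observed block of a VAR(1) with independent non-Gaussian errors and at most as many hidden as observed variables. With second moments only, they obtain finitely many candidates, provided the observed variables do not affect the hidden ones. Gouriéroux, Monfort and Renne (2020) treat non-fundamental systems with as many independent non-Gaussian shocks as variables. Identification through heteroscedasticity takes the VAR innovations as given and recovers a constant impact matrix (Sentana and Fiorentini (2001), Rigobon (2003), Lewis (2021), Milunovich (2026)). In signal processing, changing variances are used to identify the filters applied to mutually uncorrelated sources (Rahbar, Reilly and Manton (2004), Nion et al. (2010)). We know of no result that recovers the OIRF of a partly observed VAR whose covariance matrix moves freely.

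The message of this paper is that such movements can replace the missing data. Consider a stable VAR($p$) with $d$ observed variables and $h\ge1$ omitted variables, ordered last. Assume that the covariance path spans all symmetric matrices. For almost all coefficients, the OIRF of the observed variables are then identified among stable VARs of no larger dimension, as soon as
$$h\le 2(d-1)(p-1)-2 .$$
Thus two series can accommodate any number of omitted variables if the system has enough lags. The shocks may be Gaussian, and no feedback is ruled out. In the other direction, for almost all coefficients no covariance path gives identification when $h\ge 2d(p-1)$. With unknown coefficients, the range between the two bounds is not settled here.

### 1.1 A bivariate example

Let $X_{1t}$ and $X_{2t}$ react with different delays to an omitted variable $Z_t$:
$$X_{1t}=Z_{t-1}+u_{1t},\qquad X_{2t}=Z_{t-3}+u_{2t},\qquad Z_t=u_{3t}.\tag{1.1}$$
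Write $\sigma_{jk}$ for the covariances of the errors. Suppose first that they are constant and that the errors are uncorrelated. The first shock has impact $\sigma_{11}^{1/2}$ on $X_1$ and never moves $X_2$. A bivariate analysis finds the impact $(\sigma_{11}+\sigma_{33})^{1/2}$. It also finds a spurious response of $X_2$ two periods later, equal to $\sigma_{33}(\sigma_{11}+\sigma_{33})^{-1/2}$.

Now let the six $\sigma_{jk}$ move over time. The autocovariances of $(X_{1t},X_{2t})$ move too, but they satisfy linear restrictions that hold at every date. For instance $\mathrm{cov}(X_{2t},X_{1,t-1})=0$. At a single date such a restriction cannot be told from an accident. Once the six covariances have varied in all directions, the restrictions that persist are exactly those due to the dynamics. We shall see that they determine the dynamics, and then the correct impact, $\{\mathrm{var}(X_{1t})-\mathrm{cov}(X_{2t},X_{1,t-2})\}^{1/2}$.

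The paper is organized as follows. Section 2 presents the model. Section 3 contains the identification results and Section 4 the estimator. Section 5 gives illustrations. The assumptions and proofs are in the Appendix.

## 2 Time-varying orthogonal impulse response functions with omitted variables

Let $Y_t=(X_t',Z_t')'$, where $X_t\in\mathbb R^d$ is observed and $Z_t\in\mathbb R^h$ is not. Put $m=d+h$ and $M=m(m+1)/2$. The complete system is
$$Y_t=A_1Y_{t-1}+\dots+A_pY_{t-p}+u_t,\qquad u_t=H(t/T)\epsilon_t,\tag{2.1}$$
where $(\epsilon_t)$ is iid with mean zero and covariance $I_m$. Here $H(r)=C(\Sigma(r))$ for $r\in(0,1]$, and $C(\cdot)$ denotes the lower triangular Cholesky factor. The model is *stable*: $A(z)=I_m-\sum_iA_iz^i$ is invertible for $|z|\le1$. With $J=(I_d,0)$, set
$$\Psi(z)=JA(z)^{-1}=\sum_{i\ge0}\Psi_iz^i .$$
This $d\times m$ matrix is analytic and has rank $d$ on the closed unit disc, and $\Psi_0=J$.

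A property holds for *generic* $A=(A_1,\dots,A_p)$ if it holds outside the zero set of a nonzero polynomial that depends only on $d$, $h$ and $p$. The exceptional set is then closed and has Lebesgue measure zero.

### 2.1 tv-OIRF and averaged OIRF

The time-varying OIRF (tv-OIRF) of the observed variables to the first $d$ shocks are
$$\theta_r(i)=\Psi_iH(r)J'=\Psi_i\Sigma(r)J'\,\{C(J\Sigma(r)J')'\}^{-1},\qquad i\ge0.\tag{2.2}$$
These are the responses one would compute if $Z_t$ were available and ordered after $X_t$. Following Patilea and Raïssi (2020), they are summarized over a window $(r-q/2,r+q/2)\subset(0,1)$ by the averaged OIRF
$$\bar\theta_r^q(i)=\frac1q\int_{r-q/2}^{r+q/2}\theta_v(i)\,dv .$$

### 2.2 Local spectrum

For a matrix function $F$, write $F^*(z)=F(1/z)'$, without complex conjugation. The second-order behavior of $X_t$ near date $rT$ is described by the local spectrum
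$$f(r,z)=\Psi(z)\Sigma(r)\Psi^*(z)=\sum_{k\in\mathbb Z}\Gamma_r(k)z^k .$$
The local autocovariances $\Gamma_r(k)$ can be estimated from the data. We ask whether $f$ determines (2.2).

The key condition is Assumption **A2**: the matrices $\Sigma(r)$, $0<r\le1$, span the space of symmetric $m\times m$ matrices. It holds for an open and dense set of paths in the uniform norm. It holds almost surely for a random path whose values at some $M$ dates have a joint density, as in the specification of Primiceri (2005). It fails if there are fewer than $M$ covariance regimes, or if only the variances of $m$ uncorrelated shocks move.

## 3 OIRF identification when the covariance is varying

### 3.1 Recovering the responses of the complete system

**Proposition 3.1.** *Let $d\ge2$ and $1\le h\le 2(d-1)(p-1)-2$. For generic stable $A$, the following holds for every covariance path satisfying **A2**.*

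*Consider another stable VAR, of dimension $\tilde m\le m$ and any finite order, with transfer function $\tilde\Psi$ and any covariance path $\tilde\Sigma(\cdot)$. If its first $d$ components have the local spectrum $f$, then $\tilde m=m$ and there is a constant invertible matrix $R$ with*
$$JR=J,\qquad\tilde\Psi(z)=\Psi(z)R,\qquad\Sigma(r)=R\tilde\Sigma(r)R'\quad\text{for all }r.$$
*In particular the two models have the same tv-OIRF and the same averaged OIRF, at all horizons.*

Neither $h$ nor $p$ has to be known, since the true model is singled out as a smallest one. The matrix $R$ reflects the freedom to redefine the omitted variables. That freedom is also the reason for ordering them last.

The proof goes as follows. Under **A2** the data reveal the linear space of all spectra $\Psi S\Psi^*$ with $S$ symmetric. A single shock $u_t=v\eta_t$ contributes a spectrum of rank one, and these spectra form an $m$-dimensional cone in that space. Searching a matrix space for its rank-one elements is a familiar device in tensor decomposition (De Lathauwer (2006)). Here the space may contain other rank-one spectra, and the main task is to show that they form a set of dimension less than $m$. We do so by viewing each linear relation among spectra as a rational curve in a flag variety.

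### 3.2 A limit on the number of omitted variables

When $A$ is known, the threshold can be found exactly.

**Proposition 3.2.** *Let $d,h,p\ge1$, and let $A$ be generic, stable and known.*

1. *If $h<2d(p-1)$, then $f(r,\cdot)$ determines $\Sigma(r)$, and hence $\theta_r(i)$ for all $i$.*
2. *If $h\ge2d(p-1)$, take any path satisfying **A1** and any window. There is another path satisfying **A1** with the same local spectrum and a different averaged OIRF at some horizon. With Gaussian errors, no estimator of that averaged OIRF is consistent under both paths.*

The second part applies a fortiori when $A$ is unknown. For large $p$, the bounds in Propositions 3.1 and 3.2 differ by a factor close to $d/(d-1)$. A generic VAR(1) tolerates no omitted variable, however its covariance moves.

## 4 OIRF estimates when variables are omitted

In this section $h$ and $p$ are known and the horizon $i$ is fixed. Let $\xi_t$ stack the entries of $X_tX_{t-k}'$ for $0\le k<2mp$, the required presample values being available. Let $\gamma(r)$ stack the corresponding $\Gamma_r(k)$. Then
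$$\gamma(r)=\mathcal K(A)\,\mathrm{vech}\,\Sigma(r),$$
where the matrix $\mathcal K(A)$ is a rational function of $A$. Let $\mathcal A$ be the set of stable $A$ for which $\mathcal K(A)$ has full column rank. For $A\in\mathcal A$, let $P(A)$ be the orthogonal projector on the range of $\mathcal K(A)$.

### 4.1 Estimating the dynamics

Split the sample into $K$ equal sub-periods, with $K$ fixed. Let $\widehat\Gamma$ be the matrix whose columns are the means of $\xi_t$ over these sub-periods. Choose $\widehat A\in\mathcal A$ within $T^{-2}$ of the infimum of
$$\|\{I-P(A)\}\widehat\Gamma\|_F^2 .$$
The matrix $\widehat A$ itself need not converge, because the omitted variables can be redefined. We use it only through $\widehat L=L(\widehat A)$, where $L(A)$ is the linear map
$$L(A)\gamma=(JSJ',\ \Psi_iSJ'),\qquad\mathrm{vech}\,S=\mathcal K(A)^+\gamma,$$
and $^+$ denotes the Moore–Penrose inverse.

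### 4.2 The averaged OIRF estimator

Put $g(S_0,S_i)=\mathrm{vec}[S_i\{C(S_0)'\}^{-1}]$ if $S_0$ is positive definite, and $g=0$ otherwise. By (2.2), $\mathrm{vec}\,\theta_r(i)=g(L(A)\gamma(r))$.

Cut the window into $B$ consecutive blocks of length $2\ell$, with $\ell=[T^{2/5}]$, and discard the remainder. Let $\hat\gamma_{j1}$ and $\hat\gamma_{j2}$ be the means of $\xi_t$ over the two halves of block $j$. Define
$$\hat\theta=\frac1B\sum_{j=1}^B\left\{2g\Big(\widehat L\,\frac{\hat\gamma_{j1}+\hat\gamma_{j2}}2\Big)-\frac12g(\widehat L\hat\gamma_{j1})-\frac12g(\widehat L\hat\gamma_{j2})\right\}.$$
This jackknife combination removes the leading bias due to the nonlinearity of $g$. See Li, Liu and Xiu (2019) for the same idea applied to volatility functionals.

**Proposition 4.1.** *Let $d\ge2$ and $1\le h\le2(d-1)(p-1)-2$, and let $A$ be generic and stable. Under **A0**–**A3**,*
$$\sqrt T\{\hat\theta-\mathrm{vec}\,\bar\theta_r^q(i)\}\Rightarrow\mathcal N\Big(0,\int_0^1w(v)\Omega(v)w(v)'\,dv\Big).$$
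*Here $\Omega(v)$ is the long-run covariance of $\xi_t$ in the stationary model with $H(\cdot)\equiv H(v)$, and $w$ is given in (6.6).*

The averaged OIRF can therefore be estimated at the parametric rate despite the omitted variables. The dates of the covariance breaks need not be known.

## 5 Illustrations

The table evaluates the two bounds for some common specifications.

| $(d,p)$ | (2,3) | (2,4) | (2,12) | (3,2) | (3,4) | (7,4) |
|---|---|---|---|---|---|---|
| generically identified under **A2** for $1\le h\le$ | 2 | 4 | 20 | 2 | 10 | 34 |
| generically not identified for $h\ge$ | 8 | 12 | 44 | 6 | 18 | 42 |

These are population statements. Assumption **A2** becomes demanding as $h$ grows, and estimates can be imprecise when it barely holds or when $A$ is near the exceptional set. Finite sample behavior is not studied here.

For model (1.1), the conditions (P1) and (P2) used in the Appendix can be checked by hand. Take
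$$\Psi=\begin{pmatrix}1&0&z\\0&1&z^3\end{pmatrix},\qquad a=\begin{pmatrix}1&0\\-z^2&1\end{pmatrix},$$
so that $b=a\Psi$ has row degrees $(1,2)$. All six $\sigma_{jk}$ can be read from the autocovariances, which is (P1). The space $a^{-1}\mathcal P$ of Section 6.1 consists of the vectors
$$x=(\alpha_0+\alpha_1z,\ \beta_0+\beta_1z+\beta_2z^2+\alpha_1z^3)',$$
and the columns of $\Psi$ span the subspace $\beta_1=\beta_2=0$. If $xx^*=\Psi S\Psi^*$, the restrictions $\Gamma_{21}(1)=\Gamma_{22}(1)=\Gamma_{22}(2)=0$ give
$$\beta_1\alpha_0+\beta_2\alpha_1=0,\qquad\beta_1\beta_0+\beta_1\beta_2+\beta_2\alpha_1=0,\qquad\beta_2\beta_0+\beta_1\alpha_1=0 .$$
For $(\beta_1,\beta_2)\neq0$ this is a linear system in $(\alpha_0,\alpha_1,\beta_0)$. It has rank three off the three lines $\beta_1(\beta_2^2-\beta_1^2)=0$, and rank two on them. These solutions thus form a set of dimension at most $2<m$, which is (P2). By Lemma 6.4, the conclusion of Proposition 3.1 holds for (1.1).

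## 6 Appendix

### 6.1 Linear relations among polynomial spectra

Throughout this subsection we work over $\mathbb C$, and dimensions are those of algebraic sets. Choose integers $\kappa_1,\dots,\kappa_d\ge0$ that differ by at most one and sum to $hp$. Let $\mathcal P$ be the space of polynomial vectors $x\in\mathbb C[z]^d$ with $\deg x_i\le\kappa_i$. We view $\mathcal P^s$ as a space of $d\times s$ matrices. Put
$$n=\dim\mathcal P=hp+d,\qquad N=n-m=h(p-1).$$

For $x\in\mathcal P$, entry $(i,j)$ of $xx^*$ involves only the powers $z^{-\kappa_j},\dots,z^{\kappa_i}$. The Laurent matrices $F=F^*$ with this property form a space of dimension
$$G=\sum_i(\kappa_i+1)+\sum_{i<j}(\kappa_i+\kappa_j+1)=nd-\binom d2 .$$
Consequently
$$c:=G-M=dN-\frac{h(h+1)}2 .\tag{6.1}$$
So $c\ge0$ if and only if $h<2d(p-1)$, and $c>N$ if and only if $h\le2(d-1)(p-1)-2$.

For $b\in\mathcal P^m$, let $W$ be the linear span of its columns and let $V=\{bSb^*:S=S'\}$. We need two properties:

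- **(P1)** The map $S\mapsto bSb^*$ is injective on symmetric matrices.
- **(P2)** The set $\{x\in\mathcal P\setminus W:xx^*\in V\}$ has dimension at most $m-1$.

We also use two published facts on minimal bases.

**(F1)** (Forney (1975).) Every $\rho$-dimensional space of rational row vectors of length $s$ has a polynomial basis $y_{01},\dots,y_{0\rho}$, of degrees $e_1,\dots,e_\rho$, with the following property. Each polynomial vector of degree at most $\kappa$ in the space is uniquely $\sum_j\phi_jy_{0j}$, with polynomials $\phi_j$ of degree at most $\kappa-e_j$. Such a basis is called minimal. The space defines a morphism of degree $\sum_je_j$ from $\mathbb P^1$ to the Grassmannian $\mathrm{Gr}(\rho,s)$.

**(F2)** (De Terán et al. (2016); see Van Dooren and Dopico (2018), Theorem 2.6.) Take two lists of nonnegative integers, of lengths $d$ and $h$, with the same sum. There are polynomial matrices $b_0$ and $U_0$, of sizes $d\times m$ and $m\times h$, with $b_0U_0=0$, such that the rows of $b_0$ and the columns of $U_0$ are minimal bases with these degrees.

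**Lemma 6.1.** *Let $\mathcal U\subset\mathcal P^m$ be nonempty, Zariski open, and invariant under $b\mapsto bR$ for $R\in GL_m$. For generic $A$ there are $b\in\mathcal U$ and a $d\times d$ polynomial matrix $a$, with $\det a\not\equiv0$, such that $a\Psi=b$.*

**Lemma 6.2.** *Consider the nonzero $y\in\mathcal P^s$ with $yy^*=0$ and with columns linearly independent over $\mathbb C$. Let $\rho$ be the rank of $y$ over $\mathbb C(z)$, and let $\nu=\sum_j(e_j+1)$, where the $e_j$ are the degrees of a minimal basis of its row space. Then $2\rho\le s\le\nu\le n$. The set of such $y$ with given $(\rho,\nu)$ has dimension at most*
$$\delta(s,\rho,\nu)=(s-\rho-d)\nu+\rho(n+d)-\frac{\rho(\rho+1)}2 .$$

**Lemma 6.3.** *If $c\ge0$, then (P1) holds on a nonempty, Zariski open, $GL_m$-invariant subset of $\mathcal P^m$. If $c>N$, the same is true of (P1) and (P2) together.*

**Lemma 6.4.** *Let $d\ge2$ and $a\Psi=b$, where $\det a\not\equiv0$ and $b\in\mathcal P^m$ satisfies (P1) and (P2). Let $\tilde\Psi$ be the transfer function of the first $d$ components of a stable VAR of dimension $\tilde m\le m$. Suppose that every $\Psi S\Psi^*$, with $S$ real symmetric, equals $\tilde\Psi\tilde S\tilde\Psi^*$ for some symmetric $\tilde S$. Then $\tilde m=m$ and $\tilde\Psi=\Psi R$, with $R$ real, invertible and $JR=J$.*

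### 6.2 Assumptions

**Assumption A0.** The $\epsilon_t$ are iid, with $E\epsilon_t=0$, $E\epsilon_t\epsilon_t'=I_m$ and $E\|\epsilon_t\|^8<\infty$.

**Assumption A1.** The function $\Sigma(\cdot)$ is Lipschitz on each of finitely many intervals $(r_{j-1},r_j]$ that partition $(0,1]$. Its eigenvalues are bounded away from zero. For $t\le0$ the errors have covariance $\Sigma(0+)$.

**Assumption A2.** The matrices $\Sigma(r)$, $0<r\le1$, span the real symmetric $m\times m$ matrices.

**Assumption A3.** The averages of $\Sigma(\cdot)$ over the $K$ sub-periods span the same space.

Under **A1** and **A2**, Assumption **A3** holds for all large enough $K$. Indeed, there are $M$ continuity points at which the values of $\Sigma$ are linearly independent, and averages over short intervals approximate these values.

### 6.3 Proofs

**Proof of Lemma 6.1.** We may assume that all matrices in $\mathcal U$ have rank $d$ over $\mathbb C(z)$. Let $U$ range over the $m\times h$ polynomial matrices of degree at most $p$. The product $bU$ lies in the space $\mathcal C$ of $d\times h$ matrices with row degrees at most $\kappa_i+p$.

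Take $(b_0,U_0)$ from (F2), with degrees $(\kappa_1,\dots,\kappa_d)$ and $(p,\dots,p)$. Both $b\mapsto bU_0$ and $U\mapsto b_0U$ are onto $\mathcal C$, by the following counts based on (F1).

- On row $i$, the first map has a kernel of dimension $\sum_j(\kappa_i-\kappa_j+1)=d(\kappa_i+1)-hp$. This equals $m(\kappa_i+1)-h(\kappa_i+p+1)$, the dimension of the source minus that of the target.
- On each column, the second map has a kernel of dimension $h$. This equals $m(p+1)-\{hp+d(p+1)\}$, again source minus target.

Let $O$ be the Zariski open set of $U$ for which $b\mapsto bU$ is onto. Over $O$, the pairs $(b,U)$ with $bU=0$ form a vector bundle. By the implicit function theorem, every $b$ near $b_0$ belongs to such a pair with $U$ near $U_0$. Hence the pairs with $b\in\mathcal U$ form a nonempty Zariski open subset of the bundle.

The projection $O'$ of this subset is nonempty and Zariski open, and it is invariant under $U\mapsto RU$. It therefore meets the affine space defined by $U(0)=(0,I_h)'$.

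Write $A(z)=(A_X(z),A_Z(z))$, where $A_Z$ has $h$ columns. We have shown that $A_Z\in O'$ for generic $A$. Choose $b\in\mathcal U$ with $bA_Z=0$ and set $a=bA_X$. Then $bA=aJ$, that is, $b=a\Psi$. Since $b$ has rank $d$, $\det a\not\equiv0$. ∎

**Proof of Lemma 6.2.** *The fibers.* Let the rows of $y_0$ be a minimal basis of the row space of $y$, and put $e=\sum_je_j=\nu-\rho$. By (F1), $y=\phi y_0$, where $\phi$ is a $d\times\rho$ polynomial matrix of rank $\rho$ with $\deg\phi_{ij}\le\kappa_i-e_j$.

No column of $\phi$ vanishes, so $e_j\le\max_i\kappa_i$. As the $\kappa_i$ differ by at most one, $\kappa_i-e_j+1\ge0$ for all $i,j$. For a given row space, $y$ therefore lies in a vector space of dimension
$$\sum_{i,j}(\kappa_i-e_j+1)=\rho n-de.\tag{6.2}$$
A nonzero $\rho\times\rho$ minor of $\phi$ shows that $e$ is at most a sum of $\rho$ of the $\kappa_i$, so $\nu\le n$. The columns of $y_0$ are linearly independent and lie in a space of dimension $\nu$, so $s\le\nu$.

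*The row spaces.* Since $\phi$ has full column rank, $y_0y_0^*=0$. The morphism $E:\mathbb P^1\to\mathrm{Gr}(\rho,s)$ given by the row space thus satisfies $E(z)\perp E(1/z)$ for the standard bilinear form. In particular $2\rho\le s$. Hence $\varphi(z)=(E(z),E(1/z))$ maps $\mathbb P^1$ into
$$F=\{(E_1,E_2)\in\mathrm{Gr}(\rho,s)^2:E_1\perp E_2\}.$$

This is the variety of flags $E_1\subset E_2^\perp$, which is homogeneous under $GL_s$. Its normal bundle in $\mathrm{Gr}(\rho,s)^2$ is the tensor product of the duals of the two tautological bundles. So $\mathcal V=\varphi^*T_F$ has degree $2se-2\rho e$. By homogeneity $\mathcal V$ is globally generated, and therefore $H^1(\mathcal V)=0$. This is the convexity property used by Fulton and Pandharipande (1997).

The map $\varphi$ intertwines $z\mapsto1/z$ with the involution of $F$ that exchanges $E_1$ and $E_2$. The tangent space at $\varphi$ to the scheme of morphisms $\mathbb P^1\to F$ is $H^0(\mathcal V)$ (Kollár (1996), Section II.1). The tangent space to the intertwining morphisms is its invariant part $H^0(\mathcal V)^+$, whose dimension we now compute.

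The fixed locus of the involution of $F$ is the variety of isotropic $\rho$-planes, of dimension
$$o=\rho(s-\rho)-\rho(\rho+1)/2 .$$
Let $\pi:\mathbb P^1\to\mathbb P^1$ be the quotient by $z\mapsto1/z$, and let $\mathcal V^+$ be the invariant summand of $\pi_*\mathcal V$. It has rank $\dim F$ and $H^1(\mathcal V^+)=0$. The map $\pi^*\mathcal V^+\to\mathcal V$ is injective. Its cokernel consists of the $(-1)$-eigenspaces in the fibers at $z=\pm1$, each of dimension $\dim F-o$. Thus
$$2\deg\mathcal V^+=2(s-\rho)e-2(\dim F-o).$$
By Riemann–Roch,
$$\dim H^0(\mathcal V)^+=\deg\mathcal V^++\dim F=(s-\rho)e+o .$$
This bounds the dimension of the family of row spaces. Adding (6.2) and substituting $e=\nu-\rho$ gives $\delta(s,\rho,\nu)$. ∎

**Proof of Lemma 6.3.** Both hypotheses imply $p\ge2$, so $N\ge h\ge1$. The properties depend only on $W$, and we argue in the Grassmannian $\mathrm{Gr}$ of $m$-dimensional subspaces of $\mathcal P$.

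Let $\mu$ be the linear map on $\mathrm{Sym}^2\mathcal P$ with $\mu(x\otimes x)=xx^*$. Then $V=\mu(\mathrm{Sym}^2W)$. Let $\mathcal R_s$ be the set of tensors of rank $s$ in $\ker\mu$. Each of them is $\sum_{j\le s}y_j\otimes y_j$ for a matrix $y$ as in Lemma 6.2, and $y$ is unique up to the free action of the complex orthogonal group. Therefore
$$\dim\mathcal R_s-sN\le\max_{\rho,\nu}D,\qquad D:=\delta(s,\rho,\nu)-\binom s2-sN .$$

*Step 1: two inequalities.* We claim that
$$c\ge0,\ s\le m\ \Longrightarrow\ D\le0,\tag{6.3}$$
$$c>N,\ s\le m+1\ \Longrightarrow\ D+N+s\le m.\tag{6.4}$$

Suppose first that $s\ge\rho+d$. Using $\nu\le n$ and $\rho d-\rho(\rho+1)/2\le\binom d2$, we get $\delta\le sn-G$. Thus
$$D\le sm-\binom s2-G .$$
For $s\le m$ the right side is at most $M-G=-c$, which gives (6.3). For $s\le m+1$,
$$D+s\le\frac{(m+1)(m+2)}2-G=m+1-c,$$
which gives (6.4).

Suppose next that $s<\rho+d$. Put $u=s-\rho$, so that $\rho\le u\le d-1$. Now $\delta$ decreases in $\nu$. Substituting $\nu=s$ and $n=d+h+N$ gives
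$$D\le-\binom\rho2-\binom{u-\rho}2-(d-u)(u-\rho)+\rho h-uN\le-\binom\rho2+\rho h-uN .$$
This is nonpositive because $u\ge\rho$ and $N\ge h$. Moreover,
$$D+N+s-m\le\Big\{\rho-\binom\rho2\Big\}-(d-u)+\{(\rho-1)h-(u-1)N\}\le1-1+0 .$$
The claims follow.

*Step 2: (P1).* This property fails only if $W$ contains the range of some $Q\in\mathcal R_s$ with $s\le m$. For a given $Q$, that condition has codimension $sN$ in $\mathrm{Gr}$. It is unchanged when $Q$ is rescaled. By (6.3), the $W$ for which (P1) fails form a set of dimension at most $\dim\mathrm{Gr}-1$.

*Step 3: (P2).* Let $x\notin W$ and $xx^*=\mu(S)$ with $S\in\mathrm{Sym}^2W$. Then $Q=S-x\otimes x$ belongs to $\mathcal R_s$, where $s=\mathrm{rank}\,S+1\le m+1$. The range of $Q$ meets $W$ in dimension $s-1$. For a given $Q$, this is a Schubert condition on $W$ of codimension $(s-1)(N-1)$.

By the theorem on fiber dimensions, for $W$ in a nonempty Zariski open set these tensors $Q$ form a set of dimension at most
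$$\dim\mathcal R_s-(s-1)(N-1)\le\max D+N+s-1\le m-1,$$
by (6.4). Finally, $W$ and $Q$ determine $x$ up to sign. Indeed, the contraction of $Q$ with a linear form $\lambda$ vanishing on $W$ is $-\lambda(x)x$. ∎

**Proof of Lemma 6.4.** Put $\tilde b=a\tilde\Psi$. By hypothesis, $V$ is contained in $\{\tilde bS\tilde b^*:S=S'\}$. By (P1), $V$ has dimension $M$. Hence $\tilde m=m$, and there is a linear automorphism $\tau$ of the complex symmetric matrices with
$$\tilde bS\tilde b^*=b\,\tau(S)\,b^* .$$

*Step 1: polynomial factors.* Let $v\in\mathbb C^m\setminus\{0\}$. The vector $\tilde bv$ is nonzero, and we write it as $\phi x_0$, where $\phi$ is a rational function and $x_0$ is a polynomial vector without zeros. The matrix $\phi\phi^*x_0x_0^*$ belongs to $V$, and $x_0x_0^*$ does not vanish on $\mathbb C\setminus\{0\}$. So $\phi\phi^*$ has no pole there, and it is a polynomial in $z+1/z$.

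Each of its linear factors can be written
$$z+z^{-1}-(\alpha+\alpha^{-1})=-\alpha^{-1}(1-\alpha z)(1-\alpha z^{-1}).$$
Thus $\phi\phi^*=\chi\chi^*$ for a polynomial $\chi$ with $\chi(0)\ne0$. Put $x=\chi x_0$ and choose $j$ with $x_j(0)\ne0$. The highest power of $z$ in $x_ix_j^*$ is $\deg x_i$. Since $xx^*\in V$, we get $\deg x_i\le\kappa_i$. We have shown that
$$b\,\tau(vv')\,b^*=xx^*\quad\text{for some }x\in\mathcal P .$$

*Step 2: $\tau$ is a congruence.* The cone $\mathcal X=\{vv':v\in\mathbb C^m\}$ is closed and irreducible of dimension $m$, and so is $\tau(\mathcal X)$. By Step 1, (P1) and (P2), $\tau(\mathcal X)$ lies in the union of $\mathcal X$ and a set of dimension at most $m-1$. Hence $\tau(\mathcal X)=\mathcal X$.

So $\tau$ induces an automorphism of the Veronese variety, which is isomorphic to $\mathbb P^{m-1}$. Automorphisms of $\mathbb P^{m-1}$ are linear, and $\mathcal X$ spans the symmetric matrices. It follows that $\tau(S)=RSR'$ for some $R\in GL_m(\mathbb C)$.

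*Step 3: a scalar factor remains.* Fix $z$ on the unit circle. For all row vectors $\zeta,\eta$ and all $v$,
$$\{\zeta\tilde\Psi(z)v\}\{\eta\tilde\Psi(1/z)v\}=\{\zeta\Psi(z)Rv\}\{\eta\Psi(1/z)Rv\}.$$
All the transfer matrices here have rank $d\ge2$. Given $\zeta\ne0$, we can thus choose $\eta\neq0$ so that $\eta\Psi(1/z)R$ is not proportional to $\zeta\tilde\Psi(z)$. By unique factorization of polynomials in $v$, $\zeta\tilde\Psi(z)$ is proportional to $\zeta\Psi(z)R$. As this holds for all $\zeta$, we have $\tilde\Psi=\psi\,\Psi R$ for a scalar rational function $\psi$, and $\psi\psi^*=1$.

*Step 4: the factor is constant.* Both $\tilde\Psi$ and $\Psi R$ are analytic and nonzero on the closed unit disc. So $\psi$ has no zero or pole there. Since $\psi(1/z)=1/\psi(z)$, it has none on the Riemann sphere. Thus $\psi=\pm1$, and the sign can be absorbed in $R$.

By (P1) the columns of $\Psi$ are linearly independent, so $R$ is real. Setting $z=0$ gives $JR=J$. ∎

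**Proof of Proposition 3.1.** By (6.1), $c>N$. For generic $A$, Lemmas 6.1 and 6.3 give $a\Psi=b$ with (P1) and (P2). By **A2**, every $\Psi S\Psi^*$ is a linear combination of local spectra, so Lemma 6.4 applies.

Equality of the local spectra now reads $\Psi\{\Sigma(r)-R\tilde\Sigma(r)R'\}\Psi^*=0$. By (P1), $\Sigma(r)=R\tilde\Sigma(r)R'$. Since $JR=J$,
$$\tilde\Psi_i\tilde\Sigma(r)J'=\Psi_iR\tilde\Sigma(r)R'J'=\Psi_i\Sigma(r)J'\qquad\text{for all }i\ge0.$$
By (2.2) the tv-OIRF agree. ∎

**Proof of Proposition 3.2.** The first part is (P1), by (6.1) and Lemmas 6.1 and 6.3. For the second part we have $c<0$. So the map $S\mapsto bSb^*$ has a nonzero kernel for every $b\in\mathcal P^m$.

*An invisible perturbation.* Let $\mathcal U$ be the set of $b$ with linearly independent columns for which this kernel has minimal dimension and contains some $Q$ with $b(0)Q\ne0$. It is Zariski open and $GL_m$-invariant.

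To see that $\mathcal U$ is nonempty, take $b$ with the first two properties and $Q\ne0$ in its kernel. Choose $\alpha\ne\pm1$ with $b(\alpha)Q\ne0$. Replace row $i$ of $b$ by
$$(1+\alpha z)^{\kappa_i}\,b_i\Big(\frac{z+\alpha}{1+\alpha z}\Big).$$
This is a linear automorphism of $\mathcal P$. It leaves the kernel unchanged, because the Möbius map commutes with $z\mapsto1/z$. The new value at zero is $b(\alpha)$, so the new matrix lies in $\mathcal U$.

Apply Lemma 6.1 and note that $b(0)=a(0)J$. Taking a real or imaginary part, we obtain for generic $A$ a real symmetric $Q$ with $\Psi Q\Psi^*=0$ and $QJ'\ne0$. The columns of $\Psi$ are linearly independent, so $\Psi_iQJ'\ne0$ for some $i$.

Since $\Psi_i\Sigma(v)J'=\theta_v(i)\theta_v(0)'$, the derivative of $(\theta_v(0),\theta_v(i))$ in the direction $Q$ is nonzero at every $v$. By piecewise continuity, it has a nonzero integral over some interval $I=(v_1,v_2]$ inside the window. For small $\varepsilon>0$, the path $\Sigma+\varepsilon\mathbf 1_IQ$ satisfies **A1** and has the same local spectrum as $\Sigma$. It has a different averaged OIRF at horizon $0$ or $i$.

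*No consistent estimator.* Let $j_1,\dots,j_2$ be the dates with $j/T\in I$. The covariance matrices of the observed sample under the two paths differ by the blocks
$$\Delta_{st}=\varepsilon\sum_{j=j_1}^{j_2}\Psi_{s-j}Q\Psi_{t-j}',$$
where $\Psi_k=0$ for $k<0$. The same sum over all $j\in\mathbb Z$ is zero. Hence, for some $\lambda<1$:

- $\Delta_{st}=0$ if $\min(s,t)<j_1$;
- $\Delta_{st}=O(\lambda^{s+t-2j_1})$ if $j_1\le\min(s,t)\le j_2$;
- $\Delta_{st}=O(\lambda^{s+t-2j_2})$ otherwise.

Thus $\|\Delta\|_F=O(1)$.

Given the earlier values, $(u_1,\dots,u_T)$ is an affine function of $(Y_1,\dots,Y_T)$ whose linear part has norm at most $1+\sum_i\|A_i\|$. So under both paths the covariance matrix of $(Y_1,\dots,Y_T)$ has eigenvalues bounded away from zero, and so does its observed principal submatrix. The Kullback–Leibler divergence between the two Gaussian laws is therefore $O(\|\Delta\|_F^2)=O(1)$. This excludes a consistent test between the two paths, and hence a consistent estimator. ∎

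**Proof of Proposition 4.1.** *Step 1: moment bounds.* The $\Psi_i$ decay geometrically, and $\Sigma(\cdot)$ has bounded variation. Hence
$$\sum_{t=1}^T\|E\xi_t-\gamma(t/T)\|=O(1).$$
By **A0**, $\xi_t$ differs from $E(\xi_t\mid\epsilon_t,\dots,\epsilon_{t-k})$ by $O(\lambda^k)$ in $L^4$, uniformly in $t$, for some $\lambda<1$. Write $\xi_t^\circ=\xi_t-E\xi_t$. Decomposing $\xi_t^\circ$ into martingale differences and applying Burkholder's inequality gives, for deterministic weights,
$$\Big\|\sum_tw_t\xi_t^\circ\Big\|_{L^4}\le C\Big(\sum_t\|w_t\|^2\Big)^{1/2}.\tag{6.5}$$

*Step 2: $L$ is a smooth function of $P$.* By the Cayley–Hamilton theorem, the autocovariances at lags $k\ge0$ of an $m$-dimensional VAR($p$) satisfy a scalar recursion of order $mp$. This remains true when the covariance is replaced by any symmetric $S$. Two such sequences that agree at the first $2mp$ lags therefore agree at all lags.

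Call $A$ good if it is stable and avoids the exceptional set in the proof of Proposition 3.1. By (P1), a good $A$ belongs to $\mathcal A$. If $A$ is good and $P(\tilde A)=P(A)$, Lemma 6.4 gives $\tilde\Psi=\Psi R$ with $JR=J$. Hence $L(\tilde A)=L(A)$.

The map $P$ is rational. The real Zariski closure $\mathcal M$ of $P(\mathcal A)$ is irreducible, and its dimension is the generic rank of $dP$. For generic $A$, that rank is attained and $P_0=P(A)$ is a nonsingular point of $\mathcal M$. Near $P_0$, the set $\mathcal M$ is then a manifold onto which $P$ is a submersion at $A$.

Let $\sigma$ be a smooth local section of $P$ with good values, and put $\Lambda=L\circ\sigma$. Then $L(\tilde A)=\Lambda(P(\tilde A))$ for every $\tilde A\in\mathcal A$ such that $P(\tilde A)$ is near $P_0$.

*Step 3: expansion of $\widehat L$.* Let $\Gamma$ be the matrix of sub-period averages of $\gamma(\cdot)$. By Step 1, $\mathcal E=\widehat\Gamma-\Gamma=O_{\mathbb P}(T^{-1/2})$. By **A3**, $\Gamma\Gamma'-c_0P_0$ is positive semi-definite for some $c_0>0$. So every orthogonal projector $P$ of rank $M$ satisfies
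$$\|(I-P)\Gamma\|_F^2\ge c_0\,\mathrm{tr}\{(I-P)P_0\}=\frac{c_0}2\|P-P_0\|_F^2 .$$
Comparing the criterion at $\widehat P=P(\widehat A)$ and at $P_0$ gives $\widehat P-P_0=O_{\mathbb P}(T^{-1/2})$.

For $P\in\mathcal M$ at this distance from $P_0$, write $P-P_0=\dot P+O(T^{-1})$ with $\dot P$ tangent to $\mathcal M$. Then
$$(I-P)\widehat\Gamma=(I-P_0)\mathcal E-\dot P\,\Gamma+O_{\mathbb P}(T^{-1}).$$
The map $\dot P\mapsto\dot P\Gamma$ is injective, because $\dot P=\dot PP_0+P_0\dot P$ and $\Gamma$ has the same range as $P_0$. Hence $\widehat P-P_0$ equals, up to $o_{\mathbb P}(T^{-1/2})$, the solution of a linear least squares problem with data $(I-P_0)\mathcal E$. Composing with $d\Lambda$, and writing $L=L(A)$, we obtain fixed linear maps $\mathcal D_k$ with
$$\widehat L-L=\sum_{k=1}^K\mathcal D_k\mathcal E_k+o_{\mathbb P}(T^{-1/2}),$$
where $\mathcal E_k$ is column $k$ of $\mathcal E$.

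*Step 4: the blocks.* Let $\gamma_j$ be the value of $\gamma(\cdot)$ at the start of block $j$. For $k=1,2$ write
$$\hat\gamma_{jk}=\gamma_j+\beta_{jk}+e_{jk},\qquad Ee_{jk}=0 .$$
By Step 1 and bounded variation, $\sum_j\|\beta_{jk}\|=O(1)$. By (6.5), $E\|e_{jk}\|^4=O(\ell^{-2})$.

Since $B\ell^{-2}\to0$, we have $\max_{j,k}\|e_{jk}\|\to0$ in probability. With probability tending to one, all the arguments of $g$ then lie near the convex hull of the path $L\gamma(\cdot)$, on which $S_0$ is uniformly positive definite. We may thus replace $g$ by a smooth, compactly supported function that agrees with it there.

First replace $\widehat L$ by $L$, and put $g_L=g(L\,\cdot)$. Dropping the $\beta_{jk}$ changes the estimator by $O(B^{-1})=o(T^{-1/2})$. By Taylor's formula, summand $j$ then equals
$$g_L(\gamma_j)+Dg_L(\gamma_j)\frac{e_{j1}+e_{j2}}2+\frac12D^2g_L(\gamma_j)(e_{j1},e_{j2})+O(\|e_{j1}\|^3+\|e_{j2}\|^3).$$

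The first terms average to $\mathrm{vec}\,\bar\theta_r^q(i)+O(B^{-1})$. The last terms average to $O_{\mathbb P}(\ell^{-3/2})=o_{\mathbb P}(T^{-1/2})$. The bilinear terms have mean $O(\ell^{-2})$ and $L^2$ norm $O(\ell^{-1})$, and those from non-adjacent blocks are independent up to $L^2$ errors of order $\lambda^\ell$. Their average is therefore $O_{\mathbb P}(\ell^{-2}+\ell^{-1}B^{-1/2})=o_{\mathbb P}(T^{-1/2})$.

Finally, restoring $\widehat L$ adds $\mathcal F(\widehat L-L)+o_{\mathbb P}(T^{-1/2})$, where $\mathcal F$ is the derivative of $L\mapsto q^{-1}\int_{r-q/2}^{r+q/2}g(L\gamma(v))\,dv$. For $v$ in sub-period $k$, define
$$w(v)=q^{-1}\mathbf 1\{|v-r|<q/2\}\,Dg_L(\gamma(v))+K\,\mathcal F\mathcal D_k .\tag{6.6}$$
By (6.5), the weights that are constant on blocks may be replaced by $w(t/T)$. We obtain
$$\sqrt T\{\hat\theta-\mathrm{vec}\,\bar\theta_r^q(i)\}=T^{-1/2}\sum_{t=1}^Tw(t/T)\xi_t^\circ+o_{\mathbb P}(1).$$

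*Step 5: the limit.* Replacing $\xi_t$ by $E(\xi_t\mid\epsilon_t,\dots,\epsilon_{t-k})$ changes the last sum by $O(\lambda^k)$ in $L^2$, uniformly in $T$. The new summands are $k$-dependent with bounded fourth moments. At continuity points of $\Sigma(\cdot)$, their autocovariances converge to those of the corresponding stationary model. Apply the central limit theorem for $k$-dependent arrays, and then let $k\to\infty$. The limit is the stated Gaussian law. ∎
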